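# Full Pallets and Wasted Space in Random Instances of a Loading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loading problem of Moonen and Spieksma asks for a partition of $n$ points in the plane into the fewest chains of size at most $B$. We study it for independent uniform points in a square, that is, for a uniformly random permutation. Let $L$ be the largest integer such that every point lies in a chain of size $L$. With high probability, the optimum is $\lceil n/B\rceil$ for all $B\le L$, and a partition into chains of size exactly $B$ exists if and only if $B$ divides $n$ and $B\le L$. The threshold $L$ has order $n^{1/4}$: the probability that $L>cn^{1/4}$ tends to $e^{-c^4/48}$. For $n^{1/4}\ll B\ll n^{1/2}$, the optimum and the LP-relaxation of the set-partitioning model both equal $n/B+(1/6+o(1))B^2/\sqrt n$ with high probability. We also determine the equitable chromatic number of a random permutation graph, which has order $n^{3/4}$.

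*Key words:* pallet loading; chain partitions; random permutations; probabilistic analysis

## 1. Introduction

Let $S$ be a set of $n$ points in the plane, and write $p\prec q$ if both coordinates of $p$ are smaller than those of $q$. A *pallet* is a chain of at most $B$ points. It is *full* if it has exactly $B$ points. The *loading problem* asks for the smallest number OPT of pallets that partition $S$. In the application of Moonen and Spieksma (2006), the coordinates are the length and width of a box, and a chain is a stable stack.

There are two obvious lower bounds on OPT: the volume bound $\lceil n/B\rceil$, and the size AC of a largest antichain. A third is the value LP of the relaxed set-partitioning model, in which pallets receive nonnegative weights that add up to 1 at every point.

Throughout, $S$ consists of $n$ independent uniform points in $[0,1]^2$. We ask how large $B$ can be before space on the pallets must be wasted, and how much is wasted after that.

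### 1.1. Motivation

Moonen and Spieksma use this distribution for their second data set. For the largest instances in their Table 3, OPT equals the volume bound when $B=3$ or $6$, and it equals AC when $B=12$ or $15$. The LP-relaxation is close to OPT throughout the table.

Since $\mathrm{AC}\sim2\sqrt n$, one might guess that the volume bound remains exact until it meets AC, near $B=\sqrt n/2$. We show that it fails much earlier, at order $n^{1/4}$. The cause is a small number of very long and narrow boxes, which lie near the corners $(0,1)$ and $(1,0)$.

### 1.2. Related Work

Without a size limit, the optimum is AC by the theorem of Dilworth (1950). With the limit, the problem is NP-hard for every fixed $B\ge6$ (Jansen 2003). Shum and Trotter (1996) treat general partial orders, and Lonc (1991) partitions large Boolean lattices into chains of a fixed size, apart from one shorter chain. Kloks and Poon (2011) leave open the asymptotic number of permutations of $3m$ elements that split into increasing triples. A special case of Theorem 1 shows that almost all do.

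Largest unions of monotone subsequences of a random permutation are described by the results of Greene (1974), Logan and Shepp (1977), and Vershik and Kerov (1977); see Sjöstrand (2023) for nonuniform models. These results put no limit on the individual subsequences. The closest work to our threshold is that of Bhattacharya and Mukherjee (2017), who find the limit law of the minimum degree of a random permutation graph. That quantity is also governed by points at distance about $n^{-1/2}$ from two corners.

Theorem 1 says that a local obstruction is the only one, as does the theorem of Kahn (2022) on matchings in random hypergraphs. The methods are unrelated. We know of no earlier probabilistic analysis of the loading problem.

### 1.3. Results and Outline

We write *whp* for "with probability tending to 1 as $n\to\infty$." Let $\ell(p)$ be the size of a longest chain through $p$, and let $L=\min_{p\in S}\ell(p)$.

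**Theorem 1.**

(a) *For every $c>0$, $\Pr(L>cn^{1/4})\to e^{-c^4/48}$.*

(b) *Whp the following holds for all positive integers $s_1,\dots,s_m$ with sum $n$, $\min s_i\le L$, and $\max s_i\le L+1$: the set $S$ can be partitioned into chains of sizes $s_1,\dots,s_m$.*

Thus whp $\mathrm{OPT}=\lceil n/B\rceil$ for all $B\le L$ simultaneously, and $S$ splits into full pallets exactly when $B$ divides $n$ and $B\le L$.

To describe the waste, we need some notation. For a region $R$, let $h(R)$ and $w(R)$ be the sizes of a largest chain and a largest antichain of $S\cap R$. Let $R'$ be the mirror image of $R$ under $(x,y)\mapsto(y,x)$. This reflection preserves both the order and the distribution. For $p=(x,y)$ put
$$a(p)=\frac{2\sqrt{nx}}{B},\qquad b(p)=\frac{2\sqrt{n(1-y)}}{B}.$$
Let $R(u,v)$ be the rectangle $\{p\in[0,1]^2: a(p)<u,\ b(p)<v\}$, and define
$$W(u,v)=w(R(u,v))+w(R(u,v)'),\qquad Z=\int_0^1W(u,1-u)\,du .$$

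**Theorem 2.** *Let $B\to\infty$ with $B=o(\sqrt n)$, and put $\sigma=B^2/\sqrt n$. For every $\varepsilon>0$, whp*
$$\frac nB+Z-\varepsilon\sigma\ \le\ \mathrm{LP}\ \le\ \mathrm{OPT}\ \le\ \Big\lceil \frac nB+Z+\varepsilon\sigma\Big\rceil .$$
*If also $B/n^{1/4}\to\infty$, then $(\mathrm{OPT}-n/B)/\sigma$ and $(\mathrm{LP}-n/B)/\sigma$ tend to $1/6$ in probability.*

Section 2 collects two tools. Section 3 shows that everything outside two small corner squares can be loaded without waste. Section 4 deals with these squares and proves both theorems. Section 5 briefly considers $B$ of order $\sqrt n$, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Random Rectangles

The *mass* of a region is $n$ times its area. All rectangles are axis-parallel and lie in the unit square. We ignore the null events that two points share a coordinate or that a point lies on the boundary of a region used below.

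Let $\lambda_1\ge\lambda_2\ge\cdots$ be the Robinson–Schensted shape of a uniform permutation of $N$ elements. We use two published facts.

- The largest union of $k$ increasing subsequences has $\lambda_1+\dots+\lambda_k$ elements (Greene 1974).
- We have $\lambda_1/\sqrt N\to2$ in probability. Moreover, for every $\varepsilon>0$ there is $\delta>0$ such that $\lambda_{\lceil\delta\sqrt N\rceil}\ge(2-\varepsilon)\sqrt N$ with probability tending to 1. This follows from the work of Logan and Shepp (1977) and Vershik and Kerov (1977) on the limit shape.

**Lemma 1.** *Let $R$ be a rectangle of mass $\mu>0$.*

(a) *For real $k\ge e\sqrt\mu$, both $\Pr(h(R)\ge k)$ and $\Pr(w(R)\ge k)$ are at most $(e^2\mu/k^2)^k$. In particular, $\Pr(w(R)\ge4\sqrt\mu)\le e^{-3\sqrt\mu}$ and $\mathbb E\,w(R)\le5\sqrt\mu$.*

(b) *If $\mu\to\infty$, then $h(R)/\sqrt\mu$ and $w(R)/\sqrt\mu$ tend to 2 in probability.*

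(c) *For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $\mu\to\infty$, then whp every set obtained by deleting at most $\eta\mu$ points from $S\cap R$ contains a chain of size at least $(2-\varepsilon)\sqrt\mu$.*

*Proof.* The expected number of chains of size $j$ is at most $\mu^j/(j!)^2\le(e^2\mu/j^2)^j$, and the same holds for antichains. Taking $j=\lceil k\rceil$ gives the tail bounds. For $\mu\le1$ we have $\mathbb E\,w(R)\le\mu\le\sqrt\mu$. For $\mu>1$ we have $\mathbb E\,w(R)\le4\sqrt\mu+\sum_{j\ge1}(e^2/16)^j\le5\sqrt\mu$.

Given its size, $S\cap R$ is ordered as a uniform permutation, and $|S\cap R|/\mu\to1$ in probability. This gives (b). It also gives $\delta>0$ such that whp $S\cap R$ contains at least $\delta\sqrt\mu$ disjoint chains of average size at least $(2-\varepsilon/2)\sqrt\mu$. Deleting $\varepsilon\delta\mu/2$ points lowers this average by at most $\varepsilon\sqrt\mu/2$, which proves (c). □

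### 2.2. A Min–Max Formula

Let $P$ be a finite partial order. Suppose that each $p\in P$ carries a nonempty integer interval $J(p)=\{\alpha(p),\dots,\beta(p)\}$, and that $\alpha$ and $\beta$ are nondecreasing along $\prec$. The *span* of a chain with smallest element $p$ and largest element $q$ is $\beta(q)-\alpha(p)+1$. Let $P_t=\{p:t\in J(p)\}$, and let $w(P_t)$ be its width.

**Lemma 2.** *The minimum total span of a chain partition of $P$ equals $\sum_t w(P_t)$.*

The proof is a weighted form of the matching proof of Dilworth's theorem by Fulkerson (1956); compare Frank (1980). For constant $\alpha$, the problem is the minimum-price chain partition problem of Hujdurović et al. (2017).

*Proof.* For each $t$, at least $w(P_t)$ chains meet $P_t$, and each of them counts $t$ in its span. So the total span is at least $\sum_t w(P_t)$.

For the converse, form a bipartite graph on two copies of $P$. It has an edge $(p,q)$ of weight $\beta(p)-\alpha(q)+1$ whenever $p\prec q$ and this weight is positive. A matching of maximum weight $\Omega$ links the elements into chains of total span $\sum_p|J(p)|-\Omega$. By the theorem of Egerváry (1931), there are nonnegative integers $f_p,g_q$ with total $\Omega$ such that
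$$f_p+g_q\ge\beta(p)-\alpha(q)+1\quad\text{for every edge }(p,q).$$

Delete from $P_t$ every $p$ with $t>\beta(p)-f_p$ or $t<\alpha(p)+g_p$. If $p\prec q$ both survive, then $(p,q)$ is an edge and $\alpha(q)+g_q\le t\le\beta(p)-f_p$, a contradiction. So the survivors form an antichain. Each $p$ is deleted for at most $f_p+g_p$ values of $t$. Hence $\sum_tw(P_t)\ge\sum_p|J(p)|-\Omega$. □

## 3. Loading the Points Outside the Corners

In Sections 3 and 4.1 we assume that $B\to\infty$, that $B=o(\sqrt n)$, and that $n$ is large. We write $X\prec Y$ if every point of $X$ is smaller than every point of $Y$.

A *list* is a sequence of integers from $\{1,\dots,B\}$, which prescribes the sizes of the pallets to be built. Its sum will always equal the number of points not yet loaded.

We repeatedly use the following operation. To *load a chain $C$ with donor $Y$*, where $C\prec Y$ or $Y\prec C$, we cut pallets from $C$ according to the next entries of the list. If a nonempty piece remains that is smaller than the next entry, we complete it with points from one chain of $Y$. This takes fewer than $B$ points from $Y$, and it is possible whenever $Y$ has a chain of $B$ unloaded points.

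### 3.1. Two Comparable Sets

**Lemma 3.** *Let $X\prec Y$. Suppose that each of $X$ and $Y$ has width at most the integer $d\ge1$ and has at least $4dB$ points. Then $X\cup Y$ can be partitioned into chains according to any list with sum $|X|+|Y|$.*

*Proof.* Partition each side into at most $d$ chains. Call a chain *short* if it has fewer than $B$ points, and *long* otherwise.

Load each short chain, using as donor a long chain on the other side that currently has at least $2B$ points. Such a chain exists. Indeed, each side has fewer than $dB$ points in short chains and donates fewer than $dB$ points, so its at most $d$ long chains always hold at least $2dB$ points. The donor remains long.

Each side now consists of at most $d$ long chains with at least $2dB$ points in total. While a side has fewer than $d$ chains, one of them has at least $2B$ points, and we split it into two long chains. We end with long chains $X_1,\dots,X_d$ and $Y_1,\dots,Y_d$.

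Write down the points in the order $X_1,Y_1,X_2,Y_2,\dots,X_d,Y_d$. Any $B$ consecutive points lie in at most two adjacent blocks, so they form a chain. Cut this sequence according to the rest of the list. □

### 3.2. The Completion Lemma

Let $r$ be the power of 2 with
$$2^{13}B^2/n\le r<2^{14}B^2/n,$$
so that $r\to0$. Put $Q_\rho=[0,\rho]\times[1-\rho,1]$ and $Q=Q_r$. The points of $S$ in $Q\cup Q'$ are the *corner points*.

**Lemma 4.** *Whp the following holds. If $D\subseteq S$ contains all corner points and $|D|\le B^2$, then $S\setminus D$ can be partitioned into chains according to any list with sum $n-|D|$.*

*Proof.* For $\rho\in\{2r,4r,\dots,1/2\}$, split $Q_\rho\setminus Q_{\rho/2}$ into two rectangles and assign a donor to each:
$$E_\rho=(\rho/2,\rho)\times(1-\rho,1),\qquad U_\rho=(\rho/4,\rho/2)\times(1/4,1/2),$$
$$F_\rho=(0,\rho/2)\times(1-\rho,1-\rho/2),\qquad V_\rho=(1/2,3/4)\times(1-\rho/2,1-\rho/4).$$
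Then $U_\rho\prec E_\rho$ and $F_\rho\prec V_\rho$. We use the mirror images for the other corner.

The donors $U_\rho,U'_\rho,V_\rho,V'_\rho$, over all $\rho$, are pairwise disjoint and lie in $[0,\frac12]^2\cup[\frac12,1]^2$. Each has mass $\mu_\rho=n\rho/16\ge2^{10}B^2$. Put $k_\rho=\mu_\rho/(8B)$, so that $k_\rho\ge4\sqrt{\mu_\rho}$.

Whp the following two statements hold for all $\rho$.

1. Each of the four donors has at least $\mu_\rho/2$ points and width at most $k_\rho$.
2. Both $w(Q_\rho)$ and $w(Q'_\rho)$ are at most $k_\rho$.

By Chebyshev's inequality and Lemma 1(a), the first fails with probability $O(1/\mu_\rho)$. For the second, note that $e^2n\rho^2/k_\rho^2=2^{14}e^2B^2/n\to0$. So it fails with probability at most $2e^{-k_\rho}$. These bounds sum to $o(1)$, because $\mu_\rho$ and $k_\rho$ double with $\rho$ and their smallest values tend to infinity.

Partition $(S\cap E_\rho)\setminus D$ into at most $k_\rho$ chains, and load them with donor $U_\rho$. The donor gives up at most $k_\rho B=\mu_\rho/8$ points, so it always has at least
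$$\mu_\rho/2-B^2-\mu_\rho/8\ge k_\rho B$$
unloaded points. By Dilworth's theorem it always has a chain of $B$ unloaded points. Treat $F_\rho$, $E'_\rho$ and $F'_\rho$ in the same way, for every $\rho$. This loads all remaining points of $Q_{1/2}\cup Q'_{1/2}$.

Each of the quadrants $[0,\frac12]^2$ and $[\frac12,1]^2$ has donated at most $2\sum_\rho\mu_\rho/8\le n/64$ points, and has at most $B^2=o(n)$ points in $D$. Whp each therefore still has at least $n/5$ unloaded points, and has width at most $d=\lfloor4\sqrt n\rfloor$. Since $4dB=o(n)$, Lemma 3 finishes the partition. □

## 4. Loading the Corners

### 4.1. The Capacity of a Corner Chain

Fix a positive integer $T$. For $p\in Q$ we have $a(p),b(p)<256$, and we put
$$i(p)=\lfloor Ta(p)\rfloor,\qquad j(p)=\lfloor Tb(p)\rfloor .$$
On $Q'$ we define these quantities by reflection. Along a chain, $i$ is nondecreasing and $j$ is nonincreasing.

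No chain meets both $Q$ and $Q'$. For a nonempty chain $C$ of corner points, with smallest point $p$ and largest point $q$, let
$$v(C)=i(p)+j(q).$$
The next lemma shows that $C$ can be extended to about $v(C)B/T$ points and no further, even after many other pallets have been built.

**Lemma 5.** *There is $\eta=\eta(T)\in(0,1)$ such that, for every fixed $\delta>0$, whp the following hold.*

(a) *The numbers $h(Q),h(Q'),w(Q),w(Q')$ are at most $\delta B$.*

(b) *A chain of $S$ whose set of corner points is $C\ne\emptyset$ has at most $(v(C)+3)B/T$ points.*

(c) *For every nonempty chain $C$ of corner points and every $D\subseteq S$ with $|D|\le\eta B^2$, we can extend $C$ to a chain of at least $(v(C)-1)B/T$ points by adding noncorner points outside $D$.*

*Proof.* The square $Q$ has mass $O(B^4/n)=o(B^2)$, so (a) follows from Lemma 1(a). By symmetry, it suffices to prove (b) and (c) for $C\subseteq Q$. Let $p$ and $q$ be the smallest and largest points of $C$, and put $x_k=k^2B^2/(4T^2n)$.

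For (b), the points of the chain smaller than $p$ lie in $[0,x_{i(p)+1}]\times[0,1]$. Those larger than $q$ lie in $[0,1]\times[1-x_{j(q)+1},1]$. Those in between lie in $Q$. A strip of thickness $x_k$ has mass $(kB/2T)^2$. By Lemma 1(b), whp its longest chain has at most $(k+\frac13)B/T$ points, for each of the finitely many $1\le k\le256T$. Also $h(Q)\le B/(3T)$ whp. Adding the three bounds gives (b).

For (c), consider, for $1\le k<256T$, the rectangles
$$G_k=[0,x_k]\times[0,1-r),\qquad H_k=(r,1]\times[1-x_k,1].$$
They avoid $Q\cup Q'$ and have mass $(1-r)(kB/2T)^2$. By Lemma 1(c), there is $\eta$ such that whp each of them retains a chain of at least $(k-\frac12)B/T$ points after any $\eta B^2$ points are deleted. Since $G_{i(p)}\prec C\prec H_{j(q)}$, we can add such a chain at each end of $C$. If an index is 0, we add nothing at that end. □

### 4.2. The Threshold

*Proof of Theorem 1.* Define
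$$\varphi(x,y)=2\sqrt n\,\min\{\sqrt x+\sqrt{1-y},\ \sqrt y+\sqrt{1-x}\}.$$
The set $\{(x,y):x,y\ge0,\ \sqrt x+\sqrt y\le s\}$ has area $s^4/6$. Hence, for fixed $c$ and large $n$, the region $\{\varphi\le cn^{1/4}\}$ has mass $c^4/48$. The values $\varphi(p)/n^{1/4}$, $p\in S$, therefore converge to a Poisson process with mean $c^4/48$ on $(0,c]$.

Let $\varphi_1<\varphi_2$ be the two smallest values of $\varphi$ on $S$, and let $p^*$ attain $\varphi_1$. Then
$$\Pr(\varphi_1>cn^{1/4})\to e^{-c^4/48}.\tag{1}$$
Given $\theta\in(0,1)$, we can choose $M\ge1$ and $\gamma\in(0,\theta)$ such that, for large $n$ and with probability at least $1-\theta$,
$$\varphi_1\le\tfrac12Mn^{1/4},\qquad\varphi_2-\varphi_1\ge\gamma n^{1/4}.\tag{2}$$

Apply Lemmas 4 and 5 with the auxiliary capacity $B=\lceil Mn^{1/4}\rceil$ and with $T=\lceil10M/\gamma\rceil$. For large $n$ we have $3B/T\le\gamma n^{1/4}/3$. The mass of $Q\cup Q'$ is now bounded, so whp there are at most $\eta B$ corner points. Assume this, together with (2) and the conclusions of both lemmas.

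By (2), $p^*$ is a corner point. Every corner point $p$ satisfies
$$T\varphi(p)/B-2<v(\{p\})\le T\varphi(p)/B,$$
and $v(C)\le v(\{p\})$ whenever $p\in C$. Put $L^*=\ell(p^*)$. Parts (b) and (c) of Lemma 5 give
$$|L^*-\varphi_1|\le3B/T.\tag{3}$$
By (2) and (3), for large $n$,
$$L^*+1\le\min\{B,\ \varphi_2-3B/T\}.\tag{4}$$

Now let $s_1,\dots,s_m$ have sum $n$, with $s_1\le L^*$ and all entries at most $L^*+1$. By (4) this is a list, and it has $m\ge n/B>\eta B$ entries. Choose a chain of size $s_1$ through $p^*$.

Take the remaining uncovered corner points $p$ one at a time. Fewer than $\eta B^2$ points have been loaded at each step. So Lemma 5(c) gives a chain of unloaded points through $p$ of size at least
$$\varphi(p)-3B/T\ge\varphi_2-3B/T\ge L^*+1.$$
Shorten it, keeping $p$, to the next size on the list. When all corner points are covered, at most $B^2$ points have been loaded, and Lemma 4 completes the partition.

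This proves (b) with $L^*$ in place of $L$. Since $n\ge L^*(L^*+1)$, we can write $n$ as a sum of terms equal to $L^*$ or $L^*+1$, at least one of which is $L^*$. The resulting partition shows that $\ell(p)\ge L^*$ for all $p$. Thus $L=L^*$.

All of this holds with probability at least $1-\theta-o(1)$, and $\theta$ is arbitrary, so (b) follows. By (3), $(L-\varphi_1)/n^{1/4}\to0$ in probability, and (a) follows from (1). □

The incomparability graph of $S$ is a uniformly random permutation graph, and its colorings are the chain partitions of $S$. A coloring is *equitable* if its class sizes differ by at most 1.

**Corollary 1.** *Whp, for all $m\le n$, this graph has an equitable $m$-coloring if and only if $m>n/(L+1)$. Its equitable chromatic number is therefore whp $\lfloor n/(L+1)\rfloor+1$.*

*Proof.* The classes have sizes $\lfloor n/m\rfloor$ and $\lceil n/m\rceil$. The class of a point with $\ell(p)=L$ forces $\lfloor n/m\rfloor\le L$, that is, $m>n/(L+1)$. Theorem 1(b) gives the converse. □

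This number has order $n^{3/4}$, whereas the ordinary chromatic number is asymptotic to $2\sqrt n$.

### 4.3. The Waste

We return to general $B\to\infty$ with $B=o(\sqrt n)$. For fixed $T$, define
$$Z^-=\frac1T\sum_{t=0}^TW\Big(\frac tT,\frac{T-t-2}T\Big),\qquad Z^+=\frac1T\sum_{t=0}^TW\Big(\frac{t+1}T,\frac{T-t+1}T\Big).$$
All rectangles $R(u,v)$ that occur here lie in $Q$, and $R(u,v)$ is empty if $u\le0$ or $v\le0$.

**Lemma 6.** *Whp $n/B+Z^-\le\mathrm{LP}\le\mathrm{OPT}\le\lceil n/B+Z^+\rceil$.*

*Proof.* For the lower bound we construct a dual solution. For each $t$, choose a largest antichain in $R(t/T,(T-t-2)/T)$ and one in its mirror image. Give every point weight $1/B$, plus $1/T$ for each chosen antichain that contains it. The total weight is $n/B+Z^-$. It suffices to show that every pallet has weight at most 1.

This is clear for a pallet that meets no chosen antichain. Otherwise, let $C$ be its chain of corner points, with smallest point $p$ and largest point $q$. If the pallet meets an antichain with index $t$, then
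$$i(p)+1\le t\le T-3-j(q).$$
It thus meets at most $T-3-v(C)$ chosen antichains, each in one point. By Lemma 5(b), its weight is at most
$$\frac{v(C)+3}T+\frac{T-3-v(C)}T=1.$$

For the upper bound, call a corner point *poor* if $i(p)+j(p)\le T$, and give it the interval $J(p)=\{i(p),\dots,T-j(p)\}$. These intervals satisfy the hypothesis of Lemma 2, and a chain $C$ of poor points has span $T+1-v(C)\ge1$. The poor points of $Q$ whose intervals contain $t$ are exactly the points of $S$ in $R((t+1)/T,(T-t+1)/T)$. Applying Lemma 2 to both corners, we partition the poor points into chains with
$$\sum_C\big(T+1-v(C)\big)=TZ^+.\tag{5}$$
By Lemma 5(a), there are at most $TZ^+\le2(T+1)\delta B$ of these chains.

Group the other corner points by their corner and by the pair $(i,j)$. Partition each group into at most $\delta B$ chains. This gives at most $2(256T)^2\delta B$ further chains, each with $v(C)\ge T+1$.

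Choose $\delta\le1$ so small that there are at most $\eta B$ chains in all. Each has at most $B$ points, by Lemma 5(a). Extend the chains one at a time by Lemma 5(c), avoiding the points already loaded. If an extension has more than $B$ points, discard added points until it has exactly $B$.

The pallet built from $C$ has at least $\min\{B,(v(C)-1)B/T\}$ points. So the pallets from the second family are full. By (5), those from the first family have at most $BZ^+$ empty places in total.

At most $B^2$ points have been loaded, including all corner points. By Lemma 4, the rest can be loaded onto full pallets and at most one further pallet. The total number of pallets is at most $\lceil(n+BZ^+)/B\rceil$. □

*Proof of Theorem 2.* For $0\le t<T$ and $u\in[t/T,(t+1)/T]$,
$$R\Big(\frac tT,\frac{T-t-2}T\Big)\subseteq R(u,1-u)\subseteq R\Big(\frac{t+1}T,\frac{T-t+1}T\Big).$$
The term $t=T$ of $Z^-$ vanishes, so $Z^-\le Z\le Z^+$.

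For $0\le u,v\le2$, the rectangle $R(u,v)$ has mass $u^2v^2\sigma^2/16$. Hence, for each $0\le t\le T$, the outer and inner rectangles in the display differ by at most two rectangles, each of mass $O(\sigma^2/T)$. Width is subadditive, so Lemma 1(a) gives
$$\mathbb E(Z^+-Z^-)\le A\sigma/\sqrt T$$
for an absolute constant $A$. By Markov's inequality and Lemma 6, the first assertion fails with probability at most $A/(\varepsilon\sqrt T)+o(1)$. As $T$ is arbitrary, it holds whp.

Now let $\sigma\to\infty$. For fixed $u,v>0$, Lemma 1(b) gives
$$W(u,v)/\sigma\to2\cdot2\cdot uv/4=uv$$
in probability. For fixed $T$, the quantities $Z^\pm/\sigma$ therefore converge in probability to constants. As $T\to\infty$, both constants tend to
$$\int_0^1u(1-u)\,du=\frac16 .$$
Thus $Z/\sigma\to1/6$ in probability. Rounding up adds less than $1=o(\sigma)$, and the second assertion follows. □

**Remark.** The constructions use only longest chains, Dilworth partitions and maximum-weight bipartite matchings. One can try all values up to $n$ of $T$ and of the auxiliary capacity in Section 4.2, and keep the best feasible result. This gives a polynomial-time algorithm that whp finds an optimal loading whenever $B\le L$. Under the assumptions of Theorem 2, it whp meets the upper bound stated there.

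## 5. Larger Pallets

If $B\ge(2+\varepsilon)\sqrt n$ for a fixed $\varepsilon>0$, then whp no chain has more than $B$ points, and $\mathrm{OPT}=\mathrm{AC}$. For smaller multiples of $\sqrt n$ we do not determine the optimum. We can show, however, that the two obvious bounds may both be off by a constant factor.

**Proposition 1.** *If $B/\sqrt n\to\beta\in(0,\frac12]$, then whp $\mathrm{OPT}\ge(1+\beta^3/30)\max\{\lceil n/B\rceil,\mathrm{AC}\}$.*

*Proof.* Let $\rho=\beta^2/36$. By Lemma 1(b), whp $Q_\rho\cup Q'_\rho$ contains an antichain of size $(\beta^2/9-o(1))\sqrt n$. A chain that meets $Q_\rho$ lies in the union of the strips $x\le\rho$ and $y\ge1-\rho$. So whp every such chain has at most $(4\sqrt\rho+o(1))\sqrt n=(2/3+o(1))B$ points, and the same holds for $Q'_\rho$.

The points of the antichain lie on distinct pallets, each with at least $(1/3-o(1))B$ empty places. Hence $\mathrm{OPT}\ge(1+\beta^3/27-o(1))\,n/B$. Finally, $\beta\le\frac12$ gives $\mathrm{AC}\le(1+o(1))\,n/B$ whp. □

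## 6. Conclusion

For uniformly random items, the only obstacle to using full pallets, apart from divisibility, is whp a single item that lies in no chain of size $B$. Such items appear when $B$ has order $n^{1/4}$. Between this order and $\sqrt n$, the two corners force about $B^2/(6\sqrt n)$ extra pallets. The set-partitioning relaxation captures this term, which is consistent with its good performance in the experiments of Moonen and Spieksma.

Two questions remain open. The first is whether $\mathrm{OPT}/\sqrt n$ converges for every fixed value of $B/\sqrt n$, and to what limit. The second is how the threshold changes when the items have only $K$ different lengths, as in their third data set.
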